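# When small teams suffice: near-optimal information exchange policies in large integrated product development processes

Claude

*Autonomous unpublished manuscript*

This article studies the exchange of preliminary information among any number of overlapped development activities. The dynamic program of Yassine, Maddah and Nehme (2013) for this problem grows exponentially with the number of activities. We avoid this growth, at an arbitrarily small loss, under two conditions: stale information is usable with at least a fixed fraction of the probability of fresh information, and rework times grow at most polynomially. First, a serial process is cut into teams of at most $m$ activities that plan separately. The resulting policy is within a factor $1+O(1/m)$ of the centralized optimum, uniformly in the number of activities, the horizon, and the cost levels. This gives a polynomial-time approximation scheme. The scheme is then extended to processes with feedback under two further conditions: the inputs of each activity are substitutes, and the network has bounded degree and excludes a fixed minor. Finally, exact optimization is shown to be PSPACE-complete for serial processes. For networks, dropping any one of the four conditions rules out an approximation scheme unless P = NP.

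**Keywords:** Integrated product development, information exchange, dynamic programming, approximation schemes, computational complexity

## 1. Introduction

In Integrated Product Development (IPD), activities start before their inputs are final. Each participant must repeatedly decide whether to examine preliminary information. Doing so takes time and may reveal nothing usable, whereas waiting lets rework accumulate. These decisions interact, because an activity that has recently updated its work passes better information to those that depend on it.

Yassine et al. (2013) captured this trade-off in a Dynamic Program (DP). They solved it for two activities and studied it numerically for three. They closed with two problems. The first is to handle long chains, for which the state space is exponential and they suggested heuristics. The second is to allow feedback from downstream activities. Behind both lies a managerial question: does a large process have to be coordinated as a whole, or do small teams obtain nearly all of the benefit of integration?

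The answer is not evident. Information can cross the entire chain within one period, one missed update can spoil many later ones, and nothing is discounted. The optimal policy may also use the state of every activity in every decision.

In this article, we give conditions under which small teams suffice. Section 3 presents the model and a comparison lemma, which shows that the relative damage from severing an information link decays geometrically with distance. Section 4 treats chains in which stale information retains some value and rework grows polynomially. There, teams of size $m$ lose a fraction $O(1/m)$ of the optimum. Section 5 obtains near-optimal policies for bounded-degree, minor-free networks with feedback, when in addition the inputs are substitutes. Section 6 shows that exact optimization is intractable and that none of the four conditions can simply be dropped from the network result. Section 7 concludes.

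## 2. Literature review

Analytical work on overlapping has concentrated on pairs of activities. Ha and Porteus (1995) optimized the timing of design reviews. Krishnan et al. (1997) related overlapping to upstream evolution and downstream sensitivity. Loch and Terwiesch (1998) optimized concurrency and communication together.

The closest work is that of Yassine et al. (2013), whose model we use, and Yassine et al. (2012), who formulated a DP for any number of sequential activities and explored it by simulation. We know of no earlier polynomial-time approximation scheme or hardness result for this model.

Locality has been studied for networked Markov decision processes. Under a fast-decay condition, Qu and Li (2019) approximated the best *local* policy on a directed tree up to an additive error. Qu et al. (2020) proved decay in undiscounted networks when the total influence on each agent, including its influence on itself, is below one. They used this to find approximately stationary local policies. Their condition fails here, since an activity that ignores information keeps its state and so has self-influence one. Our guarantees are multiplicative and are measured against the best *centralized* policy. Gamarnik et al. (2014) used correlation decay for static decision networks.

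Several of our tools are borrowed. Averaging over shifted partitions is due to Baker (1994) and others. The decomposition of minor-free graphs is due to Klein et al. (1993), and Jung and Shah (2007) applied it to graphical models. Our contraction estimate is in the spirit of Dobrushin (1968) and uses the greedy marginals of Edmonds (1970). The new step is to apply such an estimate to relative losses, conditionally on the entire trajectory of an adaptive policy. The geometric rounding of backlogs resembles that of Datar et al. (2002). The reductions draw on games against nature (Papadimitriou, 1985), exactly-one constraints (Schaefer, 1978), and Stavskaya's noisy automaton (see Toom, 1968).

## 3. The integrated multi-activity process model

There are $k$ activities that receive information, and $n$ periods. The independent upstream activity makes no decisions and is not numbered. Activity $j$ has a set of *suppliers* $S(j)\subseteq\{1,\dots,k\}\setminus\{j\}$, and we draw an arc from each supplier to $j$. The process is a *chain* if $S(1)=\emptyset$ and $S(j)=\{j-1\}$ for $j>1$. A supplier $i>j$ represents feedback.

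The state is $r=(r_1,\dots,r_k)$, where $r_j$ is the last period in which $j$ performed rework. Initially $r=\mathbf 0$. In each period $t<n$, the decision maker chooses the set $A$ of activities that consider their information. The whole set is chosen before any outcome of that period is seen. Outcomes are then resolved in the order $j=1,\dots,k$:

- An activity $j\in A$ spends a setup time $f_j\ge0$ and performs rework with probability $q_{jt}(r)$.
- Rework takes time $\beta_j+c_j(r_j,t)$, where $\beta_j\ge0$ and $c_j(r_j,t)=\alpha_{jt}\gamma_j(t-r_j)$. It immediately sets $r_j=t$.

Here $q_{jt}$ is a non-decreasing function on $\{0,\dots,t\}^{S(j)}$, evaluated at the suppliers' current states. It equals $1-p$ in the notation of Yassine et al. (2013). As in that article, $\alpha_{jt}\geq 0$ is non-decreasing in $t$, and $\gamma_j$ is non-decreasing and convex with $\gamma_j(0)=0$. We call $c_j$ the *variable cost*. All activities consider information and perform rework in period $n$.

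If $A'$ is the random set of activities that perform rework and $r^+$ is the resulting state, then

$$R_t(r)=\min_A\ \mathbb E\Big[\sum_{j\in A}f_j+\sum_{j\in A'}\big(\beta_j+c_j(r_j,t)\big)+R_{t+1}(r^+)\Big],\tag{1}$$

$$R_n(r)=\sum_j\big(f_j+\beta_j+c_j(r_j,n)\big).\tag{2}$$

Chains with $k=1$ and $k=2$ are the two- and three-activity models of Yassine et al. (2013).

Write $\mathrm{OPT}=R_1(\mathbf 0)$, and let $J_j(\pi,q)$ be the expected cost of activity $j$ under a policy $\pi$. Policies may randomize and use the entire history. A policy is *$\varepsilon$-optimal* if its expected cost is at most $(1+\varepsilon)\mathrm{OPT}$, where $0<\varepsilon<1$. The data are rational and are given in tables. Running times count arithmetic operations on numbers of polynomial length.

We use the following conditions.

**(A1) Residual value.** For a constant $\kappa\in(0,1)$, we have $q_{jt}(\mathbf 0)\ge\kappa\,q_{jt}(r)$ for all $j,t,r$.

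**(A2) Polynomial growth.** For integers $a\ge0$ and $b\ge1$, the ratios $\alpha_{jt}/t^a$ and $\gamma_j(x)/x^b$ are non-increasing in $t$ and $x$. Put $d=a+b$.

**(A3) Substitutes.** Each $q_{jt}$ is submodular: $q_{jt}(r\vee r')+q_{jt}(r\wedge r')\le q_{jt}(r)+q_{jt}(r')$.

Condition (A1) allows strong dependence, since $\kappa$ may be arbitrarily small. Condition (A3) is automatic with one supplier. It also holds for weighted averages and maxima of single-supplier qualities, and for independent sources, where $q=1-\prod_i p_i(r_i)$. The base case of Yassine et al. (2013) satisfies all three conditions with $\kappa=0.1$ and $d=2$. We do not require the costs of different activities to be comparable, or $q_{jt}$ to be monotone in $t$.

Set

$$\rho=1-\kappa,\qquad C=2^d(d-1)!\,\kappa^{1-d}.$$

**Lemma 1.** *Assume (A1) to (A3). Let $q'$ agree with $q$ outside a set $Z$ of activities, and suppose that for $j\in Z$,*

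$$\kappa\,q_{jt}(r)\le q'_{jt}(r')\le q_{jt}(r)\quad\text{whenever } r'\le r.\tag{3}$$

*Let $h_j$ be the length of a shortest directed path from $Z$ to $j$, with $h_j=\infty$ if there is none. For every policy $\pi$ there is a policy $\pi'$ such that*

$$J_j(\pi',q')\le\big(1+C\rho^{h_j}\big)J_j(\pi,q)\qquad\text{for all } j.$$

**Proof.** See Appendix A.

The policy $\pi'$ simulates the better process $q$ and copies the decisions that $\pi$ makes there. Some simulated reworks are then lost in reality. Followed forward, these losses can multiply. Followed backward, the responsibility for a loss is divided among the suppliers with total weight at most $\rho$, and this produces the decay.

## 4. The integrated serial process model

Fix $m\le k$ and an offset $o\in\{0,\dots,m-1\}$. Start a new team at activity 1 and at every activity $j\equiv o\pmod m$. Each team solves Equations (1) and (2) for its own members, assuming that its first activity $z$ always has the stale probability $q_{zt}(0)$. Let $\Lambda_o$ be the sum of the teams' optimal values.

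**Theorem 1.** *Consider a chain satisfying (A1) and (A2). For each offset $o$, the team plans can be implemented with expected cost at most $\Lambda_o$. Moreover,*

$$\min_o\Lambda_o\le\Big(1+\frac{2^d(d-1)!}{\kappa^d\,m}\Big)\mathrm{OPT}.\tag{4}$$

*The best offset and its plans are found in $O(km3^mn^{m+1})$ operations. Hence, for fixed $\varepsilon,\kappa,d$, an $\varepsilon$-optimal policy is found in time linear in $k$ and polynomial in $n$.*

**Proof.** See Appendix A.

The team size needed for a given accuracy depends on neither $k$ nor $n$. During execution, each team passes one number per period to the next team. The procedure is given in Appendix B.

Call a chain *memoryless* if $q_{jt}(r)$ is the same for all $r<t$, so that a supplier's rework helps only in the period in which it occurs. This includes the impulse form used in the experiments of Yassine et al. (2013). For such chains the scheme can be made faster, and either condition can be relaxed.

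**Theorem 2.** *Consider a memoryless chain.*

*(i) Under (A1) and (A2), with $\varepsilon,\kappa,d$ fixed, an $\varepsilon$-optimal policy is found in $kn(\log n)^{O(1)}$ operations.*

*(ii) Part (i) remains true if every $\gamma_j$ is linear and (A1) is replaced by $q_{jt}(0)\ge t/n$.*

*(iii) Suppose that (A1) holds and that $\gamma_j(n)\le\Gamma\gamma_j(1)$ for all $j$, where $\Gamma\geq 1$. Then, without (A2), an $\varepsilon$-optimal policy is found in $k\,n^{O(m)}$ operations, where $m=O\big(\kappa^{-2}\varepsilon^{-1}\log(n\Gamma/\varepsilon)\big)$.*

**Proof.** See Appendix A.

Part (ii) covers the numerical family of Yassine et al. (2013), in which quality, rework rates, and backlog functions are linear. It does so for every horizon, chain length, and choice of setup times. Part (iii) allows arbitrary non-decreasing rework rates, and its running time is quasi-polynomial when $\Gamma$ is polynomial in $n$.

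## 5. The integrated network process model with feedback

We now allow several suppliers per activity, including downstream ones. We need one structural condition.

**(A4) Sparse architecture.** The undirected graph underlying the arcs has maximum degree at most $\Delta$ and excludes a fixed graph $F$ as a minor.

This covers chains with feedback between neighbors, bounded-degree trees, and bounded-degree planar networks. It also covers every process whose design structure matrix has bounded bandwidth.

**Theorem 3.** *Assume (A1) to (A4). For every $\varepsilon$ there is an $s=s(\varepsilon,\kappa,d,\Delta,F)$ with the following property. The activities can be partitioned into teams of size at most $s$ that implement an $\varepsilon$-optimal policy, with each team observing only its own members and their suppliers. For fixed $\varepsilon,\kappa,d,\Delta,F$, the partition, the policy, and a number in $[\mathrm{OPT},(1+\varepsilon)\mathrm{OPT}]$ are found in time linear in $k$ and polynomial in $n$.*

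**Proof.** See Appendix A.

The plans differ from those of Section 4. Information that is better than planned triggers unplanned rework, which incurs setup time. In a chain this effect can be cancelled exactly at the team boundary. In a network, each team instead plans for the *best* information at its boundary, and gives extra weight to the costs of activities near that boundary.

## 6. Complexity results and analysis

We first show that approximation is unavoidable under standard complexity assumptions, even for the processes of Theorem 2(i).

**Theorem 4.** *Consider memoryless chains satisfying (A1) and (A2) with $\kappa=1/2$ and $d=2$.*

*(i) Computing OPT is #P-hard, even when $n=3$, the functions $\alpha$ and $\gamma$ are linear, and both stale and fresh quality are non-decreasing in time.*

*(ii) When $n$ is part of the input and quality need not be monotone in time, deciding whether OPT is at most a given rational number is PSPACE-complete.*

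**Proof.** See Appendix A.

Next, we show that each hypothesis of Theorem 3 is needed.

**Theorem 5.** *Drop any one of (A1) to (A4), and keep the other three with $\kappa=1/5$, $d=2$, $\Delta=5$, and $F=K_6$. Then there is an $\varepsilon_0>0$ such that approximating OPT within a factor $1+\varepsilon_0$ is NP-hard, even for networks without feedback.*

**Proof.** See Appendix A.

These results have three managerial readings.

*Insight 1: Span of coordination.* Under (A1) and (A2), a longer chain does not call for larger teams. A sufficient team size is determined by the desired accuracy, the value of stale information, and the steepness of rework.

*Insight 2: Feedback.* Under (A1) to (A4), feedback loops do not prevent decomposition.

*Insight 3: Complementary inputs.* When activities need several inputs to be fresh together, near-optimal planning can be intractable. This happens even in a narrow, purely feed-forward process.

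## 7. Summary and conclusions

We studied the two extensions proposed by Yassine et al. (2013). For chains with residual information value and polynomial rework growth, solving their DP on short pieces gives an approximation scheme, although the exact problem is PSPACE-complete. With substitute inputs and a sparse architecture, teams of bounded size are also near-optimal in the presence of feedback.

The results have limits. The constants are large: for $\kappa=0.1$ and $d=2$, Equation (4) gives $1+400/m$. The theorem therefore describes scaling and does not recommend a practical team size. Theorem 5 concerns networks, and we do not know whether pure chains have a polynomial-time approximation scheme without (A1) or (A2). Theorem 2 gives only partial results in that direction.

## Appendices

### Appendix A: Proof of analytical results

We generate outcomes with independent uniform variables $U_{jt}$ on $(0,1)$. An activity that considers information performs rework if and only if $U_{jt}\le q_{jt}(r)$. Letting a policy see the uniforms of past periods does not change OPT, since Equation (1) remains valid.

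Convexity of $\gamma_j$ and monotonicity of $\alpha_{jt}$ give $c_j(r,s)+c_j(s,t)\le c_j(r,t)$ for $r<s<t$. Thus extra reworks never increase the variable cost. The next lemma is a converse.

**Lemma A1.** *Under (A2), if $r=t_0<\dots<t_M=t$, then $c_j(r,t)\le M^{d-1}\sum_{i=1}^Mc_j(t_{i-1},t_i)$.*

**Proof.** Let $u_i=(t_i-t_{i-1})/(t-r)$. Then $t_i/t\ge(t_i-r)/(t-r)\ge u_i$. By (A2), $\alpha_{jt_i}\ge u_i^a\alpha_{jt}$ and $\gamma_j(t_i-t_{i-1})\ge u_i^b\gamma_j(t-r)$. Since $\sum_iu_i=1$, we have $\sum_iu_i^d\ge M^{1-d}$. ∎

**Proof of Lemma 1.**

*Step 1: the policy.* Inequality (3) also holds for $j\notin Z$, by (A1) and monotonicity. Run a *shadow* process with probabilities $q$ under $\pi$. Run the *real* process with probabilities $q'$, the same decisions, and the same uniforms. Denote the states by $r$ and $r'$. By Equation (3) and induction, every real rework is a shadow rework and $r'\le r$.

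This defines an admissible policy $\pi'$, because the uniforms need not be observed. At the end of a period, go through the activities of $A$ in order. Record a shadow rework whenever there was a real one. Otherwise record one with probability $(q_{jt}(r)-q'_{jt}(r'))/(1-q'_{jt}(r'))$. This gives the same joint law.

The real process pays the same setup times $f_j$ and no more setup times $\beta_j$. It remains to bound its variable costs.

*Step 2: conditioning.* Fix the random seed of $\pi$, and condition on a complete shadow history $H$ of positive probability. The history determines all decisions and shadow states. It is therefore a product of events of the form $\{U_{jt}\le q_{jt}(r)\}$ or $\{U_{jt}>q_{jt}(r)\}$, with constant thresholds. Given $H$, the variables $V_{jt}=U_{jt}/q_{jt}(r)$ at the shadow reworks are thus independent and uniform.

Call a shadow rework *lost* if it is not real. It is lost exactly when $V_{jt}>q'_{jt}(r')/q_{jt}(r)$, which requires $V_{jt}>\kappa$. Here $r'$ depends only on variables $V$ that are resolved earlier. Reworks in period $n$ are never lost.

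*Step 3: decay.* We claim that, for every shadow rework $(j,t)$,

$$\Pr[(j,t)\text{ is lost}\mid H]\le\rho^{h_j+1}.\tag{A.1}$$

We use induction in the order of resolution. For $j\in Z$, the claim follows from Step 2.

Let $j\notin Z$, with suppliers $i_1,\dots,i_p$. For a set $B$ of suppliers, let $g(B)$ be the value of $q_{jt}$ when the coordinates in $B$ have their current shadow values and the others are zero. By (A3), $g$ is a monotone submodular set function. Define

$$w_{i_u}=\frac{g(\{i_1,\dots,i_u\})-g(\{i_1,\dots,i_{u-1}\})}{q_{jt}(r)}.$$

These weights are non-negative and are determined by $H$. Their sum is $1-q_{jt}(\mathbf 0)/q_{jt}(r)\le\rho$. Submodularity gives $g(B)\ge g(\emptyset)+q_{jt}(r)\sum_{i\in B}w_i$ for every $B$. Take $B=\{i:r'_i=r_i\}$. Since $q_{jt}(r')\ge g(B)$,

$$1-\frac{q_{jt}(r')}{q_{jt}(r)}\le\sum_{i\in S(j)}w_i\,\mathbf 1[r'_i\ne r_i].$$

The conditional expectation of the left side is the probability of loss. Also, $r'_i\ne r_i$ only if $r_i>0$ and the earlier shadow rework $(i,r_i)$ is lost. As $h_i+1\ge h_j$, induction bounds the probability of that event by $\rho^{h_j}$. This proves Equation (A.1), including the case $h_j=\infty$.

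*Step 4: costs.* Let $0=t_0<t_1<\dots<t_p=n$, where $t_1,\dots,t_p$ are the shadow rework times of $j$. The shadow interval $(t_{u-1},t_u]$ lies in a real interval made of $M_u=1+X_u+Y_u$ shadow intervals. Here $X_u$ counts consecutive losses forward from $t_u$, and $Y_u$ counts them backward from $t_{u-1}$. By Lemma A1, the real variable cost is at most $\sum_uM_u^{d-1}c_j(t_{u-1},t_u)$.

For $s\geq 1$ specified reworks of $j$ to be lost, the earliest must be lost and the other $s-1$ must have $V>\kappa$. These events are independent given $H$. Therefore

$$\Pr[X_u\ge s\mid H]\le\rho^{h_j+s},\qquad \Pr[Y_u\ge s\mid H]\le\rho^{h_j+s}.$$

Let $\phi(x)=(1+2x)^{d-1}-1$, so that $M_u^{d-1}-1\le\phi(X_u)+\phi(Y_u)$. Let $G$ be geometric with $\Pr[G\ge s]=\rho^s$. Since $\phi$ is non-decreasing and $\phi(0)=0$,

$$\mathbb E[M_u^{d-1}-1\mid H]\le2\rho^{h_j}\,\mathbb E\phi(G)\le2^d\rho^{h_j}\,\mathbb E\prod_{i=1}^{d-1}(G+i)=C\rho^{h_j}.$$

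The last equality uses $\sum_{s\ge0}\binom{s+d-1}{d-1}\rho^s=\kappa^{-d}$. Summing over $u$ and averaging over $H$ and the seed completes the proof. ∎

**Proof of Theorem 1.** Let $Z_o=\{j:j\equiv o \pmod m\}$, and obtain $q'$ by replacing $q_{jt}$ with the constant $q_{jt}(0)$ on $Z_o$. Condition (3) holds by (A1). Under $q'$ the teams do not interact. The sum of their value functions solves Equation (1), so the optimum under $q'$ is $\Lambda_o$.

Let $J_j^*$ be the cost of $j$ under an optimal policy for $q$. Lemma 1 gives

$$\Lambda_o\le\sum_j(1+C\rho^{h_j})J_j^*.$$

For fixed $j$, different offsets give different values of $h_j$ whenever these are finite. The average of $\rho^{h_j}$ over the offsets is therefore at most $1/(\kappa m)$, which proves Equation (4).

To implement the plans, let the teams fix their decisions in downstream order, before any outcome of the period is seen. Consider a team with first activity $z>1$. Let $s_z$ be the probability that $z$ would perform rework if it considered the information, given the past and the final upstream decisions. Then $s_z\ge q_{zt}(0)$. If the plan asks $z$ to consider the information, it does so with probability $q_{zt}(0)/s_z$, interpreted as zero if $s_z=0$.

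Given the past, $z$ now performs rework with exactly its planned probability. The other members depend on the rest of the chain only through $z$. Hence the state of each team has its planned law, and skipped attempts only save setup time. Costs are additive, so dependence between teams is irrelevant, and the total is at most $\Lambda_o$.

There are $O(k)$ teams over all offsets. Each has at most $n^{m+1}$ period–state pairs, and at most $3^m$ pairs $(A,A')$ for each of these. This gives the running time. If the desired accuracy requires $m>k$, solve Equation (1) directly. ∎

**Proof of Theorem 2.** It suffices in each part to obtain the factor $1+O(\varepsilon)$.

(i) Let $K=\lceil1/\varepsilon\rceil$. Let $G_t$ consist of those $r\in\{0,\dots,t\}$ that are divisible by $2^i$ for every $i\geq 0$ with $K2^i\le t-r$. Then $0,t\in G_t$, $|G_t|=O(K\log n)$, and $G_{t+1}\subseteq G_t\cup\{t+1\}$.

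Let $\tilde r$ be the largest element of $G_t$ not exceeding $r$. If $t-r<K$, then $\tilde r=r$. Otherwise, $K2^i\le t-r<K2^{i+1}$ for some $i$. The largest multiple of $2^{i+1}$ not exceeding $r$ is then at distance less than $K2^{i+2}$ from $t$, so it lies in $G_t$. In both cases $t-\tilde r\le(1+2/K)(t-r)$.

Charging $c_j(\tilde r_j,t)$ thus overestimates the variable cost by a factor of at most $(1+2/K)^b$. Because the grids are nested, the rounded state can be updated without knowing the exact state. Because the chain is memoryless, rounding does not change outcome probabilities. Each team DP in Theorem 1 now has $O(K\log n)^m$ states per period.

(ii) Let $\tau=\lfloor\varepsilon n\rfloor$, and set $q_{jt}=0$ for $t\le\tau$. The modified chain satisfies (A1) with $\kappa=\varepsilon$. Its policies can be taken to be idle through period $\tau$, and then they have the same cost in the original chain.

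Conversely, simulate an optimal policy for the original chain through period $\tau$, and follow it afterwards. Later outcomes have the same law, since the chain is memoryless. Only the first actual rework of each activity becomes more expensive, by at most $\alpha_{jn}\gamma_j(1)\tau$. Under every policy, activity $j$ pays at least

$$\gamma_j(1)\sum_{t=1}^n\alpha_{jt}\ge\gamma_j(1)\alpha_{jn}\sum_{t=1}^n(t/n)^a\ge\frac{\gamma_j(1)\alpha_{jn}n}{a+1}.$$

The modification therefore increases OPT by a factor of at most $1+(a+1)\varepsilon$. Now apply part (i).

(iii) Put $\ell=\lceil\kappa^{-1}\ln(n\Gamma/\varepsilon)\rceil$ and $m=\lceil2\ell/(\kappa\varepsilon)\rceil$, and form teams as before. The *buffer* of a team consists of the $\ell$ preceding activities, or all preceding activities if there are fewer. Let $O$ be the union of the buffers.

Each team optimizes the subchain consisting of its buffer and its members, with stale input to the first activity of that subchain. In this problem, its buffer has no variable costs, and $f_j$ and $\beta_j$ are divided by $\kappa$ for all $j\in O$. Only the members' last rework times are needed as the state.

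To bound the value of this plan, shadow an optimal policy as in Lemma 1. By Equation (A.1), given the shadow history, a member loses some rework with probability at most $n\rho^\ell\le\varepsilon/\Gamma$. There are no losses if the subchain starts at activity 1. The variable cost of $j$ always lies between $\gamma_j(1)\sum_t\alpha_{jt}$ and $\Gamma$ times that amount. Hence the plan values sum to at most

$$(1+\varepsilon)\mathrm{OPT}+\frac2\kappa\sum_{j\in O}J_j^*.$$

Each activity lies in $O$ for at most $\ell$ offsets, so the best offset gives at most $(1+2\varepsilon)\mathrm{OPT}$.

In execution, an activity in $O$ considers information if either of its two plans asks it to. The first member $z>1$ of a team skips attempts at random, as in Theorem 1, to match its planned marginal rework probability. This is possible because $m>\ell$, so no buffer activity skips an attempt, and additional attempts only raise that probability.

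Under common uniforms, the members' actual outcomes then equal the planned outcomes outside $O$ and include them on $O$. The team recovers the planned outcomes by randomly disregarding actual reworks, with the appropriate conditional probabilities. Extra reworks do not increase variable costs. An attempt in $O$ has expected setup cost at most $f_j+\beta_jq_{jt}(t)\le(f_j+\beta_jq_{jt}(0))/\kappa$, which is covered by the plan that requested it. The actual cost is thus at most the sum of the plan values. ∎

**Proof of Theorem 3.** Fix a partition into teams, and let $Z$ be the set of activities with a supplier in another team. Put $\omega_j=1+C\rho^{h_j}$. Define $q^-$ and $q^+$ by replacing $q_{jt}$, for $j\in Z$, with the constants $q_{jt}(\mathbf 0)$ and $q_{jt}(t,\dots,t)$, respectively. Let

$$W=\min_\pi\sum_j\omega_jJ_j(\pi,q^+).$$

The teams do not interact under $q^+$, so $W$ is computed by one DP per team.

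The family $q^+$ satisfies (A1) and (A3). Apply Lemma 1 with $q^+$ as the shadow and $q$ as the real process. This gives an actual policy of cost at most $W$. By Step 1 of that proof, a team needs only the real states of its members and their suppliers to run its shadow.

Next, apply Lemma 1 to an optimal policy, with $q$ as the shadow and $q^-$ as the real process. The resulting policy has cost at most $\omega_jJ_j^*$ at each activity. It can be reproduced under $q^+$ at no greater cost, by making each requested attempt in $Z$ with probability $q^-_{jt}/q^+_{jt}$ (zero if $q^+_{jt}=0$). Consequently,

$$\mathrm{OPT}\le W\le\sum_j\omega_j^2J_j^*\le\mathrm{OPT}+(2C+C^2)\sum_j\rho^{h_j}J_j^*.\tag{A.2}$$

To choose the partition, we use the following result of Klein et al. (1993). For each $F$ there is an integer $c$ with this property. Given an $F$-minor-free graph and an integer $m$, perform $c$ rounds. In each round, take a breadth-first search of every component, choose an offset $o$, and delete the edges between levels $i$ and $i+1$ for all $i\equiv o\pmod m$. Whatever the offsets, any two vertices in a final component are within distance $cm$ in the original graph.

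Using one offset per round gives $m^c$ partitions. Taking $\Delta\ge2$, their parts have at most $s=\Delta^{cm+1}$ activities. Each edge is cut in a fraction at most $c/m$ of them. For $h_j<\ell$ to hold, one of at most $\ell\Delta^\ell$ arcs near $j$ must be cut. The average of $\rho^{h_j}$ over the partitions is therefore at most

$$\rho^\ell+c\,\ell\Delta^\ell/m.$$

Choose $\ell$ and then $m$ so that this is at most $\varepsilon/(2C+C^2)$. By Equation (A.2), the partition with the smallest $W$ has $W\le(1+\varepsilon)\mathrm{OPT}$. Both the number of partitions and the team size are constants. ∎

**Proof of Theorem 4(i).** Given positive integers $w_1,\dots,w_N$, it is #P-hard to count the subsets whose sum exceeds a given integer (see Dyer and Frieze, 1988).

Take a chain $0,1,\dots,N$ with $n=3$. Activity 0 has $q\equiv1$, an integer setup time $f_0=f$, and no other costs. Activity $j\ge1$ has no setup times, $\gamma_j(x)=x$, and $\alpha_{jt}=2^jw_jt$. Its rework probability is $1/2$, except that it is 1 in period 2 if its supplier has just performed rework.

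In units of $2^jw_j$, the cost of activity $j\geq 1$ is 6, 7, or 9 according to whether it performs rework in two, one, or none of the first two periods. It is optimal for these activities always to consider information, since this is free and only adds reworks. Activity 0 has no influence in period 1.

Let $X_j$ indicate that $j$ fails in period 1. These are independent fair bits. If activity 0 acts in period 2, all activities perform rework. Otherwise $j$ fails with probability $2^{-j}$, and the total expected extra cost is $Y=\sum_jw_j(1+X_j)$. Hence

$$\mathrm{OPT}(f)=f+\tfrac{13}2\sum_j2^jw_j+\mathbb E\min(f,Y).$$

Thus $\mathrm{OPT}(f+1)-\mathrm{OPT}(f)=1+\Pr[Y>f]$, which gives the required count. ∎

**Proof of Theorem 4(ii).** Evaluating Equation (1) depth-first uses polynomial space. For hardness we reduce from quantified 3-CNF formulas (Stockmeyer and Meyer, 1973).

*Step 1: a quadratic game.* Introduce innermost existential variables for negations, with constraints $x+\bar x=1$. Replace each clause $x\vee y\vee z$ by

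$$\bar x+u_1+u_2=1,\qquad y+u_2+u_3=1,\qquad\bar z+u_3+u_4=1,$$

with new innermost existential variables $u_i$. These equations are solvable in bits exactly when the clause holds. List all variables as $x_1,\dots,x_N$ in quantifier order. The sum of the squared residuals has the form

$$Q(x)=Q_0-\sum_t\nu_tx_t+\sum_{j<t}w_{jt}x_jx_t,\qquad w_{jt}\ge0.$$

Let a controller set the existential variables, and let fair coins set the universal ones. The minimum of $\mathbb EQ$ is zero if the formula is true, and at least $2^{-N}$ otherwise.

*Step 2: the chain.* List the activities from upstream to downstream as $N,N-1,\dots,0$. Set $n=N+1$, $f_j=0$, $\gamma_j(x)=x^2$, and $\alpha_{jt}=\alpha_j=K^{N+1-j}$, where $K$ is large. With $\delta=2^{-N}/(10N^2)$, define

$$B_{jt}=\frac{w_{jt}+\delta}{2j(n-t)}\quad(1\le j<t\le N),\qquad B_{0t}=M=1+n^2\sum_{1\le j<u\le N}B_{ju}.$$

Put $P_{tt}=1$. For $j<t$, put $P_{jt}=B_{jt}/\alpha_j$ and $e_{jt}=P_{jt}/P_{j+1,t}$. Below, $O(\cdot)$ hides computable bounds of polynomial bit length that depend on neither $K$ nor the policy. In particular, $e_{jt}=O(1/K)$.

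The rework probabilities in period $t$ are as follows:

- For $j>t$, the probability is zero.
- For $j=t$, it is 1 if $x_t$ is existential and $1/2$ if $x_t$ is universal.
- For $j<t$, it is $2e_{jt}$ if the supplier has just performed rework and $e_{jt}$ otherwise.

Set $\beta_j=0$ for $j=0$ and for universal variables. The other $\beta_j$ are chosen in $[0,n^2\alpha_j]$ in Step 4.

*Step 3: only the existential choices matter.* Given any policy, simulate it using past uniforms. Keep its decision for activity $t$ in period $t$ when $x_t$ is existential, and make every other attempt. This only adds reworks. Let $D_{jt}$ be the probability of an added rework at $(j,t)$.

For $j<t$, an added rework at $(j+1,t)$ causes one at $(j,t)$ whenever $e_{jt}<U_{jt}\le2e_{jt}$. Hence $D_{jt}\ge e_{jt}D_{j+1,t}$, and so $D_{jt}\le(P_{jt}/P_{0t})D_{0t}$. The added setup cost in period $t$ is at most

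$$\sum_{1\le j<t}n^2\alpha_j\frac{P_{jt}}{P_{0t}}D_{0t}=\frac{n^2\sum_{1\le j<t}B_{jt}}{M}\,\alpha_0D_{0t}\le\alpha_0D_{0t}.$$

Each added rework of activity 0 saves at least $2\alpha_0$. We may therefore restrict attention to policies of this form.

*Step 4: the cost.* Identify $x_t$ with the indicator that activity $t$ performs rework in period $t$, and put $x_0=0$. Let $Y_j\subseteq\{j+1,\dots,N\}$ be the set of later rework periods of $j$, and let $g_j(x_j,Y_j)=O(\alpha_j)$ be its total cost. Let $Y_j^0$ be the set obtained with the same uniforms if all $x_t$ were zero.

Let $E_{jt}$ be the event that $e_{it}<U_{it}\le2e_{it}$ for all $j\le i<t$. It has probability $P_{jt}$ and is independent of $x_1,\dots,x_t$. We have $Y_j^0\subseteq Y_j$, and $t\in Y_j\setminus Y_j^0$ exactly when $x_t=1$ and $E_{jt}$ occurs. Consequently,

$$g_j(x_j,Y_j)=g_j(x_j,Y_j^0)+\sum_{t>j}x_t\mathbf 1_{E_{jt}}\big[g_j(x_j,\{t\})-g_j(x_j,\emptyset)\big],$$

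unless $E_{jt}$ and $\{U_{jt'}\le2e_{jt'}\}$ both occur for some distinct $t,t'>j$. This exception has probability $O(1/(\alpha_jK))$, so it contributes $O(1/K)$ to the expectation. The bracket equals $\beta_j-2\alpha_j(t-jx_j)(n-t)$.

The set $Y_j^0$ is independent of $x_j$. Thus $\mathbb Eg_j(x_j,Y_j^0)=\mu_j+(\beta_j-\theta_j)\mathbb Ex_j$, where $\mu_j=\mathbb Eg_j(0,Y_j^0)$ and

$$\theta_j=2\alpha_jj\,\mathbb E\big[\min(Y_j^0\cup\{n\})-j\big].$$

For $j\ge1$, we have $2\alpha_j\le\theta_j\le n^2\alpha_j/2$. The events $\{t\in Y_j^0\}$ are independent over $t$, and their probabilities follow from a recursion along the chain. Hence $\mu_j$ and $\theta_j$ are computable exactly in polynomial time.

The total expected cost is therefore

$$\sum_j\mu_j+\mathbb E\Big[\sum_t\lambda_tx_t+\sum_{1\le j<t}(w_{jt}+\delta)x_jx_t\Big]+O(1/K),$$

where

$$\lambda_t=\beta_t-\theta_t+\sum_{0\le j<t}\big(P_{jt}\beta_j-2B_{jt}t(n-t)\big).$$

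For existential $t$, in increasing order, choose $\beta_t$ so that $\lambda_t=-\nu_t$. Inductively $P_{jt}\beta_j\le n^2B_{jt}$, so $\beta_t=\theta_t+O(1)$. This lies in $[0,n^2\alpha_t]$ for large $K$. For universal $t$, we have $\mathbb Ex_t=1/2$.

The cost is thus a computable constant plus $\mathbb EQ$, up to an error of $\delta N^2+O(1/K)$. A value of $K$ of polynomial bit length makes this error less than $2^{-N}/4$. The universal bits are fair and independent of the past, so the other observations give the controller no advantage in the quadratic game. Comparing OPT with the constant plus $2^{-N}/2$ decides the formula. ∎

**Proof of Theorem 5.** For some $\varepsilon_1>0$, it is NP-hard to approximate the minimum vertex cover size $\tau$ of a cubic graph within a factor $1+\varepsilon_1$ (Alimonti and Kann, 2000). Number the vertices $1,\dots,N$ and the edges $N+1,\dots,L$, where $L=5N/2$. Note that $\tau\ge N/2$.

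Put $T=(L-N)L$ and $n=3T$. Edge $e$ owns the window of $L$ periods ending at $s_e=T+(e-N)L\in(T,2T]$. The construction has a parameter $\kappa_0$ and a rule, which is either AND or OR. All unspecified costs and probabilities are zero.

- *Vertex activities.* Activity $v_i$ has $f=1$ and rework probability 1 in period 1. Vertex $i$ is *chosen* if $v_i$ acts in that period.
- *Relays.* Each level $i=1,\dots,L$ has two relays, one working in even periods and one in odd periods. *Site* $(i,t)$ is the working relay of level $i$ in period $t$. In the window of $e$, its rework probability is 1 if $i$ is a chosen endpoint of $e$. It is also 1 if both (AND), or at least one (OR), of the relays of level $i-1$ have $r\ge t-1$. Otherwise it is $\kappa_0$.
- *Test activities.* In period $s_e$, activity $y_e$ has rework probability 1 if site $(e,s_e)$ performs rework, and $\kappa_0$ otherwise.

Thus site $(i,t)$ reads sites $(i-1,t)$ and $(i-1,t-1)$. Order the activities by level, with $v_i$ before the relays of level $i$ and $y_i$ after them. Every arc then goes forward by at most four positions. The graph has treewidth at most four, so it has no $K_6$ minor, and its degree is at most five.

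The *cone* of $e$ consists of the sites $(i,t)$ with $1\le i\le e$ and $s_e-(e-i)\le t\le s_e$. It lies within the window of $e$. If an endpoint of $e$ is chosen and all relays and tests consider their information, then $y_e$ surely performs rework.

Suppose that neither endpoint is chosen, and call a site *open* if its uniform exceeds $\kappa_0$. Under OR, site $(e,s_e)$ fails if the whole cone is open. Under AND, it fails if there is a path of open sites from it to level 1, with steps $(i,t)\to(i-1,t)$ or $(i-1,t-1)$. Both statements hold for every policy. The critical probability of oriented site percolation on the square lattice is at most $3/4$ (Liggett, 1995). So, for $\kappa_0=1/5$, such a path exists with probability at least a rational constant $\theta>0$.

In each of the following constructions, the test of an uncovered edge therefore fails with probability at least $\sigma$.

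| Condition dropped | Rule | $\kappa_0$ | $\sigma$ | $\gamma(x)$ for tests |
|---|---|---|---|---|
| (A1) | OR | $0$ | $1$ | $x^2$ |
| (A2) | OR | $1/5$ | $(4/5)^{L^2+1}$ | $\max(0,x-2T)$ |
| (A3) | AND | $1/5$ | $4\theta/5$ | $x^2$ |
| (A4) | No relays | $1/5$ | $4/5$ | $x^2$ |

In the last row, $y_e$ is supplied directly by its two endpoints. Its rework probability in period $s_e$ is 1 if either is chosen, and $\kappa_0$ otherwise. An OR of threshold events is submodular, so each row satisfies the three remaining conditions.

Give $y_e$ a constant rate $\alpha$ such that rework in period $s_e$ saves exactly $1/\sigma$. Its cost after such rework is zero in the second row. In the other rows it is

$$\frac{s_e^2+(n-s_e)^2}{2\sigma s_e(n-s_e)}\le\frac5{4\sigma}=O(1).$$

Let $K_0=O(N)$ be the sum of these costs and the $N$ terminal setup times.

Choosing a minimum vertex cover costs $K_0+\tau$. Conversely, the chosen set $B$ is fixed before any outcome is seen. Given $B$, the expected cost is at least $K_0+|B|$ plus the number of uncovered edges, which is at least $K_0+\tau$. Hence $\mathrm{OPT}=K_0+\tau$. Since $K_0$ is known and is $O(\tau)$, approximating OPT within $1+\varepsilon_0$ approximates $\tau$ within $1+O(\varepsilon_0)$. ∎

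### Appendix B: Algorithm for the team policy based on Theorem 1

**Step 0:** Set $m=\lceil2^d(d-1)!/(\kappa^d\varepsilon)\rceil$. If $m\ge k$, solve Equations (1) and (2) directly and stop.

**Step 1:** For each offset $o$, solve the DP of every team, using $q_{zt}(0)$ for its first activity $z$. Keep the offset with the smallest $\Lambda_o$ and its plans.

**Step 2:** In each period $t<n$, do the following for $j=1,\dots,k$.

- Compute $s_j=\sigma_{j-1}q_{jt}(t)+(1-\sigma_{j-1})q_{jt}(r_{j-1})$, with $s_1=q_{1t}$.
- Read the decision for $j$ from its team's plan.
- If $j>1$ is the first activity of its team and the plan asks it to consider the information, keep this decision only with probability $q_{jt}(0)/s_j$ (zero if $s_j=0$).
- Set $\sigma_j=s_j$ if $j$ considers the information, and $\sigma_j=0$ otherwise.

**Step 3:** Execute the decisions and update the last rework times. Return to Step 2 for the next period, until the mandatory rework in period $n$.
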